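# Balanced nonnegative matrix factorization and the price of stationarity in hidden Markov realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a hidden Markov model with $n$ states and an arbitrary initial distribution produces shift invariant probabilities for the strings of length $L\geqslant2$. We ask how many states a *stationary* model needs to produce the same probabilities, in the worst case over all models and finite alphabets. For $L=2$ this asks for a nonnegative factorization $P=VAV^\top$ with $V$ column stochastic and with equal row and column sums in $A$. We show that the answer is exactly $\max\{n,\lfloor n^2/4\rfloor\}$. For every fixed $L\geqslant3$ the answer is $2^{\Theta(n)}$. It is at least $2^{c(n-L)}$ for $3\leqslant L\leqslant n$, with an absolute constant $c>0$, and it equals $n$ for $L\geqslant n$. Finally, for $L=3$, even an approximation with Kullback–Leibler divergence at most $10^{-3}$ can require $n^{\Omega(\log n)}$ stationary states. The alphabets in the lower bounds grow with $n$.

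*Keywords:* Nonnegative matrix factorization; Hidden Markov model; Partial realization; Stationarity; Hankel rank

## 1. Introduction

The partial realization problem asks for a small hidden Markov model (HMM) with prescribed probabilities for the strings of a given length. In [16] the case of length two is identified with the structured nonnegative factorization $P=VAV^\top$. The initial state distribution is read off from the row sums of $A$, and nothing forces it to be invariant. The data in the example of [16] are stationary, so the row and column sums of $P$ agree. However, Theorem 2 of that paper controls only the mean of the row and column sums of the approximation, and no equality between them is imposed on $A$. One may therefore ask what it costs to insist that stationary data be explained by a stationary model.

In two familiar situations it costs nothing. If $P$ is symmetric, then $A$ can be symmetrized [16]; this case is studied further in [8]. If all string probabilities of a stationary process are prescribed, the initial distribution can be averaged over time. For strings of bounded length, a stationary model always exists [6,17], but the standard construction has a size that depends on the alphabet. Algorithms for fitting stationary HMMs are given in [4], and generic stationary HMMs are recovered from short strings in [7]. To our knowledge, the minimal sizes of stationary and unrestricted partial realizations have not been compared.

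In this paper, we make this comparison in the worst case over finite alphabets. For strings of length two the price of stationarity is quadratic, and we determine it exactly. For each fixed length of at least three it is exponential. In fact, there are triple probabilities with an $n$-state realization all of whose stationary extensions have Hankel rank $2^{\Omega(n)}$. The reason is that two decompositions of one matrix into summands of small positive rank need not have a common refinement of small rank. We also show that for triples the price remains superpolynomial when a small constant Kullback–Leibler divergence is tolerated. The last two lower bounds use methods from communication complexity, which are credited where they appear.

Section 2 recalls the classical stationary extension, states the problem and gives the upper bounds. Section 3 settles the case of length two. Section 4 treats common refinements. Section 5 applies them to exact realization, and Section 6 deals with approximate realization.

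Throughout, inequalities between matrices are elementwise, and $X_{:j}$ is column $j$ of $X$. We write $e$ for the all-ones column vector and $J$ for the all-ones matrix. The positive rank (p-rank) of a nonnegative matrix is the least number of nonnegative rank one matrices that sum to it. The symbol $\mathbb E$ denotes a uniform average. For probability distributions, $D(p\|q)=\sum_u p(u)\ln(p(u)/q(u))$.

## 2. Classical stationary realization

An HMM $(\Pi,B,\pi)$ with $n$ states and finite alphabet $\mathbb Y$ consists of a row stochastic $n\times n$ transition matrix $\Pi$, a row stochastic $n\times|\mathbb Y|$ output matrix $B$, and an initial probability row vector $\pi$. Put $T_y=\operatorname{diag}(B_{:y})\Pi$. For a string $u=u_1\cdots u_k$, put $T_u=T_{u_1}\cdots T_{u_k}$. The string probabilities are
$$\mathscr P(u)=\pi T_ue.$$
Hence the Hankel matrix $(\mathscr P(uv))_{u,v}$ has rank at most $n$.

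The model *realizes* a distribution $p$ on $\mathbb Y^L$ if $\mathscr P=p$ on $\mathbb Y^L$. It is *stationary* if $\pi\Pi=\pi$. We call $p$ *shift invariant* if
$$\sum_y p(yu)=\sum_y p(uy),\qquad u\in\mathbb Y^{L-1}.$$
This condition is necessary for a stationary realization. It is also sufficient, because $p$ then extends to a stationary Markov process of order $L-1$, whose states are the strings of length $L-1$.

**Theorem 1** [6,17]. *For $L\geqslant2$, every shift invariant distribution on $\mathbb Y^L$ has a stationary realization with at most $|\mathbb Y|^{L-1}$ states.*

Our question is the following.

**Problem 1.** Given $L\geqslant2$ and $n$, find the least number $\kappa_L(n)$ with this property: every shift invariant distribution on strings of length $L$, over any finite alphabet, that has a realization with at most $n$ states has a stationary realization with at most $\kappa_L(n)$ states.

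The model with $\Pi=B=I$ and uniform $\pi$ has pair probabilities $I/n$, so $\kappa_L(n)\geqslant n$. The next theorem shows that $\kappa_L(n)$ is finite. Its last part is an instance of the usual observability argument [10].

**Theorem 2.** *Let $L\geqslant2$. Then*

(a) $\kappa_L(n)\leqslant2^{n(L-1)}$;

(b) $\kappa_2(n)\leqslant\max\{n,\lfloor n^2/4\rfloor\}$;

(c) $\kappa_L(n)=n$ *if* $L\geqslant n$.

**Proof.** Let $(\Pi,B,\pi)$ realize $p$, and put $\delta=\pi-\pi\Pi$. Shift invariance says that
$$\delta\operatorname{diag}(b_1)\Pi\cdots\operatorname{diag}(b_{L-1})\Pi e=0\tag{1}$$
whenever $b_1,\dots,b_{L-1}$ are columns of $B$.

Let $\mathcal U$ be a subspace that contains these columns and on which (1) holds identically. Suppose that the cone $\mathcal U\cap\mathbb R_+^n$ has $r$ extreme rays. Then $B=B'K$, where the columns of $B'$ generate these rays and $K\geqslant0$. After discarding unused columns of $B'$ and rescaling the others, we have $Ke=e$. It follows that $B'e=Be=e$.

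By (1), the model $(\Pi,B',\pi)$ gives a shift invariant distribution over at most $r$ symbols. Theorem 1 provides a stationary realization of it with at most $r^{L-1}$ states. Multiplying the output matrix of that realization by $K$ gives a stationary realization of $p$.

For (a), let $\mathcal U$ be the column space of $B$, on which (1) holds by multilinearity. Different extreme rays have different supports, so $r\leqslant2^n$.

For (b), take $\mathcal U=\{b:\delta b=0\}$. There is one extreme ray for each zero element of $\delta$, and one for each pair of a positive and a negative element. If $\delta$ has $s$ nonzero elements, then $r\leqslant n-s+\lfloor s^2/4\rfloor$. This sequence is convex in $s$, so it is largest at $s=0$ or $s=n$.

For (c), let $\mathcal O_k$ be the span of the vectors $T_ue$ with $|u|=k$. These spaces increase with $k$, because $\sum_yT_ye=e$, and they satisfy $\mathcal O_{k+1}=\sum_yT_y\mathcal O_k$. They are therefore constant from $k=n-1$ onwards. If $L\geqslant n$, then (1) gives $\delta T_ue=0$ for all strings $u$. Summing over prefixes gives $\delta\Pi^tT_ue=0$ for all $t\geqslant0$. Thus all initial distributions $\pi\Pi^t$ produce the same string probabilities. So does their Cesàro limit, which is invariant. □

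## 3. Balanced nonnegative matrix factorization

Call a square matrix $P$ *balanced* if $Pe=P^\top e$. A shift invariant distribution on pairs is a balanced nonnegative matrix $P$ with element sum one. As in [16], its realizations correspond to nonnegative factorizations $P=VAV^\top$ with $V$ column stochastic, through $V=B^\top$ and $A=\operatorname{diag}(\pi)\Pi$. The realization is stationary exactly when $A$ is balanced. So $\kappa_2(n)$ is the inner dimension needed, in the worst case, to balance the middle factor.

**Theorem 3.** *For every $n\geqslant1$, we have $\kappa_2(n)=\max\{n,\lfloor n^2/4\rfloor\}$.*

**Proof.** It remains to prove $\kappa_2(n)\geqslant\lfloor n^2/4\rfloor$ for $n\geqslant4$. Put $a=\lfloor n/2\rfloor$, $b=n-a$ and $\mathbb Y=\{1,\dots,a\}\times\{1,\dots,b\}$. Let $R_i$ be the set of symbols with first coordinate $i$, and $C_j$ the set with second coordinate $j$.

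Put $\gamma_j=1/a$, except that $\gamma_1=\gamma_b=1/(2a)$ when $n$ is odd. Let $r_i$ be the probability vector on $R_i$ with weight $\gamma_j$ at $(i,j)$. Let $c_j$ be the uniform probability vector on $C_j$. Define $P$ by normalizing
$$\sum_{i=1}^a c_ir_i^\top+\frac{b-a}{2}\,c_bc_1^\top\tag{2}$$
to element sum one. The $n$ vectors $r_i,c_j$ form the columns of a factor $V$, so $P$ has an $n$-state realization. The row sums minus the column sums of (2) equal $a\sum_j\gamma_jc_j-\sum_ir_i=0$. Hence $P$ is balanced.

Take any stationary realization of $P$. For each symbol $y$, form the matrix $Q_y=(\mathscr P(y'yy''))_{y',y''}$. Conditioning on the middle state shows that the span of these matrices has dimension at most the number of states. We show that they are linearly independent. By stationarity, both $y'y$ and $yy''$ have distribution $P$.

Suppose that $\sum_y\lambda_yQ_y=0$. Fix $i\leqslant a$ and add the rows with $y'\in C_i$. The possible successors of these symbols are exactly the elements of $R_i$. We obtain
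$$\sum_{j=1}^b\lambda_{(i,j)}q_j=0,\qquad q_j(y'')=\sum_{y'\in C_i}\mathscr P\big(y'\,(i,j)\,y''\big).\tag{3}$$
Each $q_j$ is nonzero, and for $j\leqslant a$ it is supported on $R_j$. If $n$ is even, the supports are disjoint and all coefficients in (3) vanish.

Let $n$ be odd. A symbol $(i,j)$ with $j\geqslant2$ has all its predecessors in $C_i$, so $q_j$ is the corresponding row of $P$. Thus $q_2$ is a positive multiple of $r_2$, and $q_b$ is a positive multiple of $c_1$. Evaluating (3) at $(2,2)$ gives $\lambda_{(i,2)}=0$. Evaluating at $(2,1)$ then gives $\lambda_{(i,b)}=0$. The remaining supports are disjoint, so again all coefficients vanish.

The realization therefore has at least $ab=\lfloor n^2/4\rfloor$ states. □

For $n=6$, the matrix $P$ is the normalized adjacency matrix of the de Bruijn graph on nine vertices. It has a factorization of inner dimension six, whereas a balanced middle factor must have dimension at least nine.

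## 4. Refinement of nonnegative decompositions

Suppose that $M_0+M_1=N_0+N_1$, with all four matrices nonnegative. A *common refinement* consists of nonnegative matrices $E_{ij}$ with $\sum_jE_{ij}=M_i$ and $\sum_iE_{ij}=N_j$. One always exists, since the equations can be solved element by element. The matrix $E=E_{00}$ must satisfy
$$0\leqslant E\leqslant M_0,\qquad E\leqslant N_0,\qquad M_0-E\leqslant N_1.\tag{4}$$

**Problem 2.** Given the four matrices, minimize the rank of $E$ subject to (4).

We show that this minimum can be exponential in the p-ranks of the data. The proof turns a degree bound for polynomials into a rank bound. This method is due to Sherstov [12] and Shi and Zhu [13]. Pitassi and Robere [11] used it to obtain strongly exponential bounds for monotone computation. Degree bounds from expansion are standard in proof complexity [1], and identities like (6) below are studied in [5]. We give a direct construction that has both properties we need, namely the rank bound and an exact identity with two summands on each side.

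**Theorem 4.** *There is a constant $C$ such that for every integer $m\geqslant1$ there are nonnegative matrices $M_0=J,M_1,N_0,N_1$ with the following properties.*

(a) *$M_0+M_1=N_0+N_1$, and the p-ranks of $M_1,N_0,N_1$ sum to at most $Cm$.*

(b) *Every matrix $E$ satisfying* (4) *has rank at least $2^m$.*

**Proof.** By [9], there is a $101$-regular bipartite multigraph with sides $\mathcal L,\mathcal R$ of size $m$ whose eigenvalues, apart from the trivial pair $\pm101$, have absolute value at most $2\sqrt{100}=20$. The number $w(S,T)$ of edges between $S\subseteq\mathcal L$ and $T\subseteq\mathcal R$ is thus at most $101|S||T|/m+20\sqrt{|S||T|}$. In particular,
$$w(S,T)\leqslant23(|S|+|T|)\qquad\text{if }\min\{|S|,|T|\}\leqslant m/8.\tag{5}$$

Attach a variable $z_f\in\{\pm1\}$ to each edge $f$. Put $\sigma_v=\sum_{f\ni v}z_f$ for $v\in\mathcal L$ and $\sigma_v=-\sum_{f\ni v}z_f$ for $v\in\mathcal R$. These numbers are odd and sum to zero. Let $h_v^+$ and $h_v^-$ be the positive and negative parts of $1-\sigma_v$. Then
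$$1+\frac1{2m}\sum_vh_v^-=\frac1{2m}\sum_{v\in\mathcal L}h_v^++\frac1{2m}\sum_{v\in\mathcal R}h_v^+.\tag{6}$$

Let $b$ be a constant integer, to be fixed below. Index the rows by tuples $x=(x_f)$ with $x_f\in\mathbb F_2^b\setminus\{0\}$, and the columns by tuples $y=(y_f)$ with $y_f\in\mathbb F_2^b$. The substitution
$$z_f=(-1)^{x_f\cdot y_f}$$
turns the four terms of (6) into matrices $M_0,M_1,N_0,N_1$. Each $h_v^\pm$ depends on only $101$ of the vectors $x_f$, so it has p-rank at most $2^{101b}$. This proves (a) with $C=4\cdot2^{101b}$. Note that $z$ is uniform when $x$ and $y$ are uniform and independent.

We next construct two test functions. Among the sign patterns at a vertex $v$, those with $\sigma_v>0$ form a Hamming ball of radius $50$. A multilinear polynomial of degree at most $50$ that vanishes on this ball is zero. To see this, use $0/1$ coordinates with origin at the centre, and evaluate at the indicator vector of a minimal monomial.

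On such polynomials, the mean value is therefore a linear combination of evaluations in the ball. In other words, there is a function $\psi_v=1+\phi_v$ of the variables at $v$ that vanishes when $\sigma_v<0$, where every monomial of $\phi_v$ has degree at least $51$. We use the same function at all vertices, up to changing the signs of the variables. The sum $\Lambda$ of the absolute values of the coefficients of $\phi_v$ is then an absolute constant.

Write $\phi_S=\prod_{v\in S}\phi_v$, and reduce all products by $z_f^2=1$. In $\phi_S\phi_T$, only variables on edges between $S$ and $T$ can cancel. Under the condition in (5), every monomial of this product has degree at least
$$51(|S|+|T|)-2w(S,T)\geqslant5(|S|+|T|).\tag{7}$$
With $S\subseteq\mathcal L$ and $T\subseteq\mathcal R$, define
$$\Psi_0=\Big(\prod_{v\in\mathcal L}\psi_v\Big)\sum_{|T|\leqslant m/8}\phi_T,\qquad\Psi_1=\Big(\prod_{v\in\mathcal R}\psi_v\Big)\sum_{|S|\leqslant m/8}\phi_S.$$
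Both expand into sums of products $\phi_S\phi_T$ to which (7) applies. Hence $\mathbb E\Psi_1=1$. In $\Psi_1-\Psi_0$, the terms with $|S|,|T|\leqslant m/8$ cancel. All remaining monomials have degree at least $m/2$, and the absolute values of their coefficients sum to at most $(1+\Lambda)^{2m}$.

Let $E$ satisfy (4). Where $\Psi_0\neq0$, we have $N_0=0$ and so $E=0$. Where $\Psi_1\neq0$, we have $N_1=0$ and so $E=1$. Consequently
$$\mathbb E_{x,y}\big[E_{xy}(\Psi_1-\Psi_0)\big]=1.\tag{8}$$

Let $\nu$ be the number of elements of $E$. Since $0\leqslant E\leqslant J$, the trace norm of $E$ is at most $\sqrt{\nu\operatorname{rank}E}$. The $(2^b-1)\times2^b$ matrix $((-1)^{x_f\cdot y_f})$ has orthogonal rows and spectral norm $2^{b/2}$. A monomial of degree $d$ gives a Kronecker product of $d$ such matrices with all-ones matrices, which has spectral norm $\sqrt\nu\,(2^b-1)^{-d/2}$. By duality of the two norms, (8) implies
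$$1\leqslant(1+\Lambda)^{2m}(2^b-1)^{-m/4}\sqrt{\operatorname{rank}E}.$$
Choosing $b$ with $2^b-1\geqslant4(1+\Lambda)^8$ proves (b). □

## 5. Application to exact hidden Markov realization

A stationary process has to reconcile overlapping windows. We place one decomposition from Theorem 4 in a window and the other in the next window. A model with a free initial distribution never has to generate both at once.

**Theorem 5.** *Let $L\geqslant3$ and $m\geqslant1$, and let $C$ be as in Theorem 4. There is a shift invariant distribution $p$ on strings of length $L$, over a finite alphabet depending on $m$, such that*

(a) *$p$ has a realization with at most $L+4+2Cm$ states;*

(b) *every stationary process with these string probabilities has Hankel rank at least $2^m$.*

*Consequently, there is an absolute constant $c>0$ such that*
$$2^{c(n-L)}\leqslant\kappa_L(n)\leqslant2^{n(L-1)},\qquad3\leqslant L\leqslant n.\tag{9}$$

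**Proof.** Scale the matrices of Theorem 4 so that $M=M_0+M_1$ has element sum one. The alphabet is the disjoint union of $\{0,1\}$, the row indices $x$, the column indices $y$, and a blank symbol $*$. Draw $(i,x,y,j)$ with probability
$$(M_i)_{xy}(N_j)_{xy}/M_{xy},$$
and write the block
$$i\,x\,y\,{*}^{L-1}\quad\text{if }j=0,\qquad\quad i\,x\,y\,{*}^{L-3}\quad\text{if }j=1.$$
Then $(i,x,y)$ has distribution $(M_i)_{xy}$, and $(x,y,j)$ has distribution $(N_j)_{xy}$.

Concatenate independent blocks. To make the process stationary, weight the first block by its length and start at a uniformly chosen position in it. Let $p$ be the distribution of the first $L$ symbols, and let $\tau$ be the mean block length.

For (a), write the four matrices as sums of at most $1+Cm$ terms in total, each of the form $\omega fg^\top$ with $\omega>0$ and probability vectors $f,g$. Use the following states.

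- One absorbing state emits blanks.
- Two opening states emit $i=0$ and $i=1$. To *open a block* means to enter state $i$ with probability $e^\top M_ie$. From state $i$, the model selects a term of $M_i$ with probability proportional to $\omega$.
- A chain of $L-1$ countdown states emits blanks and then opens a block.
- Each term has two consecutive states, which emit $x$ according to $f$ and $y$ according to $g$. Terms of $M_0$, $M_1$ and $N_0$ lead to the absorbing state. Terms of $N_1$ enter the countdown with $L-3$ blanks to go, or open a block at once if $L=3$.

There are at most $L+4+2Cm$ states. Every block begins with the $L$ symbols $ixy{*}^{L-3}$. So the opening states generate the visible part of any block that begins inside the window.

A window that begins at a symbol $x$ or $y$ is generated by choosing a term of $N_0$ or $N_1$ with probability $\omega$, and starting in its first or second state. If $j=0$, the rest of this window consists of blanks, as the absorbing state requires. A window that begins at a blank is generated by starting at the appropriate place in the countdown. The corresponding mixture of initial distributions realizes $p$.

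For (b), let $\mathscr P$ be the string probabilities of any stationary process that extends $p$. Then
$$\tau\mathscr P(0xy)=(M_0)_{xy},\qquad\tau\mathscr P(xy)=M_{xy},\qquad\tau\mathscr P(xy{*}^{L-2})=(N_0)_{xy}.$$
Define $E_{xy}=\tau\mathscr P(0xy{*}^{L-2})$. Clearly $0\leqslant E\leqslant M_0$, and stationarity gives $E\leqslant N_0$.

The number $(M_0-E)_{xy}/\tau$ is the probability that $0xy$ occurs and is not followed by $L-2$ blanks. Dropping the condition on the first symbol, and using stationarity again, gives $M_0-E\leqslant M-N_0=N_1$. So (4) holds and $\operatorname{rank}E\geqslant2^m$. Since $E/\tau$ is the Hankel submatrix with rows $0x$ and columns $y{*}^{L-2}$, this proves (b).

For the lower bound in (9), take $m=\lfloor(n-L-4)/(2C)\rfloor$ when $n-L$ exceeds a suitable constant. The remaining cases follow from $\kappa_L(n)\geqslant n$ after decreasing $c$. The upper bound is Theorem 2(a). □

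For fixed $L\geqslant3$, we obtain $\kappa_L(n)=2^{\Theta(n)}$. By Theorem 1, such a bound requires exponentially large alphabets. The bounds (9) also show that the condition $L\geqslant n$ of Theorem 2(c) is nearly sharp: for $L\geqslant3$, a polynomial price is possible only if $L\geqslant n-O(\log n)$.

Part (b) concerns ordinary rank. It therefore also applies to stationary processes described by models with outputs on transitions, or by linear models with negative parameters.

The gap between HMM sizes does not depend on zero probabilities. The distributions that have a stationary realization with fewer than $2^m$ states form a compact set. A sufficiently small admixture of the uniform distribution keeps $p$ outside this set, and it costs one extra state in (a).

## 6. Application to approximate hidden Markov realization

The methods of [4,16] minimize a Kullback–Leibler divergence, so we now ask whether a small error removes the gap. The test functions of Section 4 have exponentially large coefficient sums and do not give a constant error bound. We replace (6) by the fact that a square matrix over $\mathbb F_2$ has equally many left and right null vectors.

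We first need an estimate for sums of such matrices. Let $X,Y$ be independent uniform $k\times k$ matrices over $\mathbb F_2$, and put
$$\Delta_k=\max_{f,g}\ \mathbb E\Big[f(X)g(Y)\big(\mathbf 1[X+Y\text{ is invertible}]-0.3\big)\Big],$$
where $f$ and $g$ take values in $[0,1]$. The empty matrix counts as invertible.

Fourier analysis of invertibility was used for communication lower bounds by Sun and Wang [15]. Global sets, and moment bounds for their Fourier coefficients, come from the work of Ellis, Evra, Kindler and Lifshitz [2,3]. For our purpose a direct count replaces their inequalities.

**Theorem 6.** *We have $\Delta_k=O(2^{-\eta k^2})$ with $\eta=10^{-4}$.*

**Proof.** Put $\varepsilon=10^{-2}$, so that $\eta=\varepsilon^2$. By bilinearity, we may take $f$ and $g$ to be the indicators of sets $\mathcal A$ and $\mathcal B$.

Call a nonempty set *global* if it has the following property for all $d\geqslant1$: prescribing the restriction of $X$, or of $X^\top$, to a $d$-dimensional subspace of $\mathbb F_2^k$ retains at most a fraction $2^{-(1-\varepsilon)dk}$ of its members $X$.

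Assume first that $\mathcal A$ is global and that both sets have density at least $2^{-\eta k^2}$. We show that, for large $k$, the fraction of pairs in $\mathcal A\times\mathcal B$ with invertible sum is below $0.3$.

Let $\chi_S(X)=(-1)^{\operatorname{tr}S^\top X}$, and let $\alpha_S,\beta_S$ be its averages over $\mathcal A,\mathcal B$. The fraction equals
$$\sum_Sc_S\alpha_S\beta_S,\tag{10}$$
where the $c_S$ are the Fourier coefficients of the indicator of invertibility. The term $S=0$ is $\prod_{i=1}^k(1-2^{-i})$, which tends to $0.2887\ldots$.

If $S$ has rank $d$, then
$$|c_S|\leqslant2^{-dk+d^2/2}.\tag{11}$$
Indeed, we may assume that $S=\operatorname{diag}(I_d,0)$. Let $G(k,d)$ be the sum of $(-1)^{Z_{11}+\dots+Z_{dd}}$ over all $k\times d$ matrices $Z$ of rank $d$. The sum of $(-1)^{Z_{dd}}$ over the admissible last columns is $-2^{d-1}$ if the other columns vanish in row $d$, and zero otherwise. So $G(k,d)=-2^{d-1}G(k-1,d-1)$, and $|G(k,d)|=2^{d(d-1)/2}$. All these matrices have the same number of invertible completions, which is at most $2^{k(k-d)}$. This gives (11).

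By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_S|\alpha_S\beta_S|\leqslant2^{\eta k^2}$. The terms of (10) of rank greater than $\varepsilon k$ thus contribute at most $2^{(\eta-\varepsilon/2)k^2}=o(1)$.

Now fix $1\leqslant d\leqslant\varepsilon k$, and choose an even $\ell$ with $\varepsilon k\leqslant\ell d\leqslant3\varepsilon k$. For a set $\mathcal S$ of matrices of rank $d$, let $t(\mathcal S)$ be the number of $\ell$-tuples from $\mathcal S$ with sum zero. Hölder's inequality, applied to $\sum_{S\in\mathcal S}\operatorname{sign}(\alpha_S)\chi_S$, gives
$$\sum_{S\in\mathcal S}|\alpha_S|\leqslant\big(2^{\eta k^2}t(\mathcal S)\big)^{1/\ell}\leqslant2^{\varepsilon dk}\,t(\mathcal S)^{1/\ell}.\tag{12}$$
The same bound holds for $\beta$.

To count the tuples, write $S_i=U_iW_i^\top$ with $k\times d$ factors. Put $U=[U_1\cdots U_\ell]$ and $W=[W_1\cdots W_\ell]$. If $UW^\top=0$, the rows of $U$ lie in some subspace $\mathcal C\subseteq\mathbb F_2^{\ell d}$, and the rows of $W$ lie in $\mathcal C^\perp$. There are at most $2^{(\ell d)^2}$ subspaces, and each allows $2^{k\ell d}$ pairs $(U,W)$. Hence
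$$t(\mathcal S)^{1/\ell}\leqslant2^{(1+3\varepsilon)dk}.\tag{13}$$

Suppose in addition that at most $\Gamma$ members of $\mathcal S$ share any one row space or column space. One of $\mathcal C,\mathcal C^\perp$ has dimension at most $\ell d/2$. Choosing only the corresponding factor $U$ or $W$ leaves at most $\Gamma^\ell$ tuples. Hence
$$t(\mathcal S)^{1/\ell}\leqslant\Gamma\,2^{(1/2+3\varepsilon)dk}.\tag{14}$$

Let $\mathcal S$ consist of the matrices of rank $d$ with $|\alpha_S|\geqslant2^{-dk/6}$. The characters $\chi_S$ whose rows lie in a given $d$-dimensional subspace are precisely the characters of the restriction of $X$ to that subspace. By Parseval's identity and globalness, the sum of their $\alpha_S^2$ is at most $2^{\varepsilon dk}$. The same holds for columns, so we may take $\Gamma=2^{(1/3+\varepsilon)dk}$.

Apply (12) and (14) to $\alpha$ on $\mathcal S$. Apply (12) and (13) to $\beta$ on the other matrices of rank $d$. This yields
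$$\sum_{\operatorname{rank}S=d}|\alpha_S\beta_S|\leqslant2^{(5/6+5\varepsilon)dk}+2^{(5/6+4\varepsilon)dk}.$$
By (11), rank $d$ contributes at most $2^{1-dk/10}$ to (10). The sum over $d\geqslant1$ is $o(1)$, so (10) is below $0.3$ for large $k$.

Now let $\mathcal A,\mathcal B$ be arbitrary. As long as $\mathcal A$ is nonempty and not global, choose a prescription that violates globalness and remove the members that satisfy it. For large $k$, the final remainder contributes at most $2^{-\eta k^2}$ to $\Delta_k$: either one of the two densities is smaller than this, or the contribution is negative.

Consider a removed piece, defined by a restriction of dimension $d$, and fix the same restriction of $Y$. If the resulting restriction of $X+Y$ (or of its transpose) is not injective, then $X+Y$ is singular. Otherwise, after a change of bases, $X+Y$ is invertible exactly when the sum of two free $(k-d)\times(k-d)$ blocks is invertible. Averaging over the other elements shows that the piece contributes at most $2^{-dk}\Delta_{k-d}$.

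If the piece was a fraction $\varphi$ of the set from which it was removed, then $2^{-dk}\leqslant\varphi\,2^{-\varepsilon dk}$. These fractions sum to at most $1+\ln|\mathcal A|\leqslant k^2$. Thus, for large $k$,
$$\Delta_k\leqslant2^{-\eta k^2}+k^2\max_{1\leqslant d\leqslant k}2^{-\varepsilon dk}\Delta_{k-d}.$$
Suppose that $\Delta_j\leqslant K2^{-\eta j^2}$ for all $j<k$, where $K\geqslant2$. The right-hand side is then at most $(1+Kk^22^{-\varepsilon k/2})2^{-\eta k^2}$. This is at most $K2^{-\eta k^2}$ once $k^22^{-\varepsilon k/2}\leqslant1/2$. Choosing $K$ to cover the finitely many small $k$ completes the induction. □

**Theorem 7.** *For every sufficiently large $k$ there is a shift invariant distribution $p$ on triples, over a finite alphabet depending on $k$, such that*

(a) *$p$ has a realization with at most $4^{k+2}$ states;*

(b) *the triple distribution $q$ of any stationary HMM with at most $2^{\eta k^2/4}$ states has total variation distance at least $0.03$ from $p$, and $D(p\|q)\geqslant0.0018$.*

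**Proof.** We use blocks $vXYw$, with a separate class of symbols for each of the four positions. Choose a nonzero $v\in\mathbb F_2^{k+1}$ uniformly. Choose a pair of $(k+1)\times(k+1)$ matrices $X,Y$ uniformly, subject to $Zv=0$, where $Z=X+Y$. Finally choose $w\neq0$ uniformly, subject to $w^\top Z=0$. Concatenate independent blocks with a uniform phase, and let $p$ be the resulting triple distribution.

An admissible block has probability proportional to $1/(|\ker Z|-1)$. Summing over $v$ shows that $(X,Y,w)$ is uniform subject to $w\neq0$ and $w^\top X=w^\top Y$.

For (a), use six consecutive layers of states, which emit $X,Y,w,v',X',Y'$. The first two layers store a uniform pair $(w,s)$, and each emits a uniform matrix whose product with $w^\top$ on the left is $s^\top$. The third layer stores and emits $w$, and the fourth a new uniform $v'$. The last two store $(v',s')$ with $s'$ uniform, and each emits a uniform matrix that maps $v'$ to $s'$. The last layer is absorbing. Starting in each of the first four layers with probability $1/4$, uniformly within the layer, realizes $p$. With $K=2^{k+1}$, there are $4K(K-1)+2(K-1)\leqslant4^{k+2}$ states.

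For (b), consider a stationary HMM with $N\leqslant2^{\eta k^2/4}$ states and output matrix $B$. Let $\mathscr Q$ be the distribution of its first four outputs, and let $\theta=\max_F|p(F)-q(F)|$ be the total variation distance.

Call a matrix symbol *light* if every state emits it with probability at most $\rho=N2^{k-(k+1)^2}$. At most $N/\rho$ matrix symbols are not light. In a block, $X$ and $Y$ are each uniform, so both are light with probability $1-o(1)$.

Let $\Omega$ be the set of strings $vXYw$ with $X,Y$ light, $Zv=0$ and $w^\top Z=0$. Let $\Omega_1$ be the subset on which $Z$ has rank $k$. Looking only at the class of the first symbol gives $\mathscr Q(\Omega)\leqslant1/4+\theta$.

In a block, $Z$ has rank $k$ with probability $\prod_{i=2}^{k+1}(1-2^{-i})>0.5775$. So, with probability at least $0.5775/4-\theta-o(1)$, the first three outputs are $vXY$ with $X,Y$ light, $Zv=0$ and $\operatorname{rank}Z=k$. By stationarity, the last three outputs also have distribution $q$. The probability that they begin with a pair $XY$ and do not end in a left null vector $w$ is therefore at most $\theta$. It follows that
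$$\mathscr Q(\Omega_1)-0.3\,\mathscr Q(\Omega)\geqslant\frac{0.2775}{4}-2.3\,\theta-o(1).\tag{15}$$

On the other hand, conditioning on the second and third states gives
$$\mathscr Q(vXYw)=\sum_{s,s'}\omega(v,s,s',w)\,B_{sX}B_{s'Y},$$
where the weights $\omega$ are nonnegative and have total sum at most one.

Fix $v,s,s',w$. The matrices $Z$ with $Zv=0$ and $w^\top Z=0$ form a subspace that is isomorphic to $\mathbb F_2^{k\times k}$ by a rank preserving map. This subspace has $2^{2k+1}$ cosets, and on $\Omega$ the matrices $X$ and $Y$ lie in the same coset. On each coset, apply the definition of $\Delta_k$ to $B_{sX}/\rho$ and $B_{s'Y}/\rho$, set to zero on symbols that are not light. Summing with the weights $\omega$ gives
$$\mathscr Q(\Omega_1)-0.3\,\mathscr Q(\Omega)\leqslant2^{2k+1}\rho^2\,2^{2k^2}\Delta_k=\tfrac12N^2\Delta_k.$$
By Theorem 6, this is $o(1)$. Together with (15), it gives $\theta\geqslant0.03$ for large $k$. Pinsker's inequality $D(p\|q)\geqslant2\theta^2$ [14] completes the proof. □

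Given a large $n$, take the largest $k$ with $4^{k+2}\leqslant n$. Then $p$ has an exact realization with at most $n$ states, while every stationary HMM within divergence $10^{-3}$ of $p$ has $n^{\Omega(\log n)}$ states.

## 7. Conclusion

We compared stationary and unrestricted hidden Markov realizations of shift invariant string probabilities, in the worst case over finite alphabets. For pairs, balancing the middle factor of $VAV^\top$ raises the inner dimension from $n$ to exactly $\max\{n,\lfloor n^2/4\rfloor\}$. For each fixed length of at least three the price is $2^{\Theta(n)}$, and it disappears when the length reaches $n$. For triples it remains superpolynomial at divergence $10^{-3}$. The constants in our exponents are very small, and we have not tried to optimize them.

Two questions remain open. One is the order of $\log\kappa_L(n)$ when $L$ grows with $n$, where the bounds (9) no longer match. The other is whether a quasipolynomial number of stationary states always suffices for triples at a fixed accuracy.
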